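# The Volume of Small Relaxations of the Boolean Quadric Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard relaxation $Q_n$ of the boolean quadric polytope $P_n\subset\mathbf R^d$, $d:=\binom{n+1}{2}$, has fewer than $4d$ inequalities. The $d$-th root of its volume tends to $1/2$, while that of $P_n$ tends to $0$. We show that this root stays bounded away from $0$ for every relaxation with $O(d)$ linear inequalities, however many auxiliary variables and equations it uses. More generally, let $R\supset P_n$ be a projection of a set defined by semidefinite constraints of order at most $k$ and total dimension at most $\lambda d$, where $\lambda\ge1$. Then $\mathrm{vol}(R)^{1/d}\ge c/\big(\log(2\lambda)\sqrt{k+\log(2\lambda)}\big)$ for an absolute constant $c>0$. For fixed $\lambda\ge12$ and $1\le k\le\epsilon(\lambda)n$, the least Lee–Morris distance from such an $R$ to $P_n$ is $\Theta(n/\sqrt k)$.

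## 1. Introduction

Maximizing a quadratic function of binary variables $x_i$, $i\in N:=\{1,\dots,n\}$ $(n\ge2)$, becomes a linear problem once each product $x_ix_j$ receives a variable $y_{ij}$ of its own. The convex hull of the resulting points $(x,y)$ is the *boolean quadric polytope* $P_n$, of dimension $d=\binom{n+1}2$. In computation it is commonly replaced by the polytope $Q_n$ defined by

$$y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge0,\qquad x_i+x_j\le1+y_{ij}\qquad\forall\,i<j\in N \tag{1}$$

(see Padberg (1989)).

Lee and Morris (1994) gave two measures of what such a replacement loses. For a convex set $K\subset\mathbf R^d$, let $r(K):=(\mathrm{vol}(K)/\mathrm{vol}(B^d))^{1/d}$, where $B^d$ is the unit ball. Let $\omega(K)$ be the average of $\sup_{u\in K}\langle\gamma,u\rangle$ over unit vectors $\gamma$. For $P\subset R$, the *idealized radial distance* and the *mean height* are

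$$\rho(R,P):=r(R)-r(P),\qquad \bar h(R,P):=\omega(R)-\omega(P).$$

Ko, Lee and Steingrímsson (1992) proved that $\mathrm{vol}(Q_n)=2^{2n-d}n!/(2n)!$, so $\mathrm{vol}(Q_n)^{1/d}\to1/2$. By Avis, Devroye and Deza (2026), $\mathrm{vol}(P_n)^{1/d}=\Theta(n^{-1/2})$. Hence $\rho(Q_n,P_n)=\Theta(n)$, the largest order possible in the unit cube. We ask whether a better designed model of comparable size could lower this order.

A *formulation* for a polytope $P\subset\mathbf R^d$ is a description

$$R=\{\Phi(w)\;:\;w\in W,\ \ A_j(w)\in K_j\ \ (1\le j\le m)\}\tag{2}$$

of a set $R\supset P$. Here $W$ is a finite-dimensional affine space, $\Phi$ and the $A_j$ are affine maps, and $K_j$ is a closed convex set in a space of dimension $p_j\ge1$. The *size* is $\sum_jp_j$, so auxiliary variables and equations are free. The formulation is *semidefinite of order $k$* if each $K_j$ is the cone of positive semidefinite matrices of some order $k_j\le k$, with $p_j=\binom{k_j+1}2$. It is *linear* if $k=1$. Second-order cone formulations reduce to $k=2$, at a constant factor in size (see Ben-Tal and Nemirovski (2001)).

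We bound $\mathrm{vol}(R)^{1/d}$ from below in terms of $k$ and the ratio of the size to $d$, with no dependence on $n$ (Theorem 4). A similar bound holds for arbitrary convex constraints of bounded dimension (Theorem 5). Both bounds hold for the boolean quadric polytope of every graph. For $P_n$, with size at most $\lambda d$ for a fixed $\lambda\ge12$, and with $k$ at most a small multiple of $n$, the best possible values of $\rho$ and $\bar h$ are both $\Theta(n/\sqrt k)$ (Theorem 7). In particular, for large $n$, $Q_n$ is optimal up to a constant factor among linear and second-order cone formulations of size $O(d)$.

The difficulty lies in the auxiliary variables. A polyhedron with $O(d)$ facets that contains $B^d$ has $\mathrm{vol}^{1/d}=\Omega(1)$ (Carl and Pajor (1988), Gluskin (1989)). But $\{u:\|u\|_1\le\sqrt d\}$ also contains $B^d$, has a description (2) with $2d+1$ inequalities, and has $\mathrm{vol}^{1/d}=O(d^{-1/2})$. Lower bounds that allow auxiliary variables mostly concern exact descriptions (Fiorini et al. (2015)) or worst-case objectives (Chan et al. (2016), Kothari and Lin (2026)). These do not control volume.

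The closest earlier work is by Fawzi (2021) and, for constraints of order $k$, by Song and Parrilo (2023). They bound the size of formulations that approximate the set of trace-one positive semidefinite matrices in mean width. Their estimates lose a power of the logarithm of the number of constraints, and so leave open whether $O(d)$ inequalities can achieve even $\bar h=o(n)$. We replace that logarithm by the logarithm of the size divided by $d$, and we bound $r$, which is at most $\omega$. The main tool is a weak-type inequality for Riesz transforms, obtained by the obstacle method of Ouyang, Spector and Stockdale (2026).

## 2. An Estimate for Functions on the Cube

In Sections 2 and 3, $G=(N,E)$ is any simple graph, and $d:=n+|E|$. Let $P(G)\subset\mathbf R^d$ be the projection of $P_n$ onto the $x_i$ and the $y_{ij}$ with $\{i,j\}\in E$ (see Lee and Skipper (2020)). Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

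Put $V:=N\cup\{0\}$ and $F:=E\cup\{\{0,i\}:i\in N\}$, so that $|F|=d$. For $z$ in the *cube* $\{-1,1\}^V$ and $e=\{i,j\}\in F$, let $\chi_e(z):=z_iz_j$. Following De Simone (1990), define an affine bijection $\Psi:\mathbf R^F\to\mathbf R^d$, $Z\mapsto(x,y)$, by

$$x_i=(1-Z_{0i})/2,\qquad y_{ij}=(1-Z_{0i}-Z_{0j}+Z_{ij})/4 .$$

It sends each point $\chi(z):=(\chi_e(z))_{e\in F}$ to a vertex of $P(G)$. It multiplies volumes by $2^{-n}4^{-|E|}\ge4^{-d}$.

We also use the torus $\mathbf T:=(\mathbf R/2\pi\mathbf Z)^V$. On both the cube and the torus, $\mathbf E$ and $\Pr$ refer to the uniform probability measure. For real $g\in L^2(\mathbf T)$, define the $\mathbf R^F$-valued function

$$\mathcal Tg:=\big(\partial_i\partial_j(-\Delta)^{-1}(g-\mathbf Eg)\big)_{\{i,j\}\in F}.$$

At a frequency $\xi\ne0$, its Fourier multipliers are $-\xi_i\xi_j/\|\xi\|^2$. Their squares sum to at most $1$, so

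$$\mathbf E\|\mathcal Tg\|^2\le\mathbf Eg^2.\tag{3}$$

The next statement is the torus version of Theorem 3.3 of Chen, Chewi, Lu and Zhang (2026), who treat Gaussian space by the obstacle method. We include a proof, but the idea is not ours.

**Lemma 1.** *For real $g\in L^2(\mathbf T)$ and $u>0$, $\ \Pr(\|\mathcal Tg\|>u)\le2\,\mathbf E|g|/u$.*

*Proof:* We may assume that $u>\mathbf E|g|$. Suppose first that $g\ge0$. On the Sobolev space $H^1(\mathbf T)$, consider

$$J(v):=\mathbf E\big[\tfrac12\|\nabla v\|^2+u|v|-gv\big].$$

This functional is convex and continuous. It is coercive, by Poincaré's inequality and the bound

$$\mathbf E[u|v|-gv]\ge(u-\mathbf Eg)|\mathbf Ev|-\|g\|_{L^2}\|v-\mathbf Ev\|_{L^2}.$$

So it has a minimizer $v$. Since $J(|v|)\le J(v)$, we may take $v\ge0$.

Comparing $v$ with $v+\delta\phi$ as $\delta\downarrow0$ gives $\mathbf E[g\phi-\langle\nabla v,\nabla\phi\rangle]\le u\mathbf E|\phi|$ for all $\phi\in H^1$. Thus the distribution $\mu:=g+\Delta v$ is a function with $|\mu|\le u$. Differentiating $J((1+\delta)v)$ at $\delta=0$ gives $\mathbf E[(u-\mu)v]=0$, so $\mu=u$ almost everywhere on $\{v>0\}$.

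Since $\Delta v\in L^2$, we have $v\in H^2$. The gradient of a Sobolev function vanishes almost everywhere on each level set (Gilbarg and Trudinger (1983), Lemma 7.7). Applying this to $v$ and then to each $\partial_iv$, we see that all second derivatives of $v$ vanish almost everywhere on $\{v=0\}$. On that set, therefore, $\mu=g$ and $\mathcal Tg-\mathcal T\mu=(\partial_i\partial_jv)_{\{i,j\}\in F}=0$. It follows that

$$0\le\mu\le u,\qquad\mathbf E\mu=\mathbf Eg,\qquad\Pr(\mathcal Tg\ne\mathcal T\mu)\le\Pr(v>0)\le\mathbf Eg/u .$$

For general $g$, apply this to its positive and negative parts, obtaining $\mu_+$ and $\mu_-$. Outside a set of measure at most $\mathbf E|g|/u$, we have $\mathcal Tg=\mathcal T(\mu_+-\mu_-)$. Also, $\mathbf E(\mu_+-\mu_-)^2\le u\mathbf E(\mu_++\mu_-)=u\mathbf E|g|$. Now use (3) and Chebyshev's inequality. ∎

We need a linear map that recovers the coefficients of a quadratic function, up to a transformation of large determinant, and is small on a given list of functions. The usual coefficient map $f\mapsto(\mathbf Ef\chi_e)_e$ will not do, since its value can have norm $\sqrt d$ when $\mathbf E|f|=1$. The following map is fitted to the list.

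**Proposition 2.** *Let $\lambda\ge1$. Let $f_1,\dots,f_D$ be real functions on the cube, with $D\le2\lambda d$ and $\mathbf E|f_a|\le1$ for all $a$. There is a linear map $b$, from real functions on the cube to $\mathbf R^F$, such that:*

(i) *$b(1)=0$;*

(ii) *the matrix $H$ with columns $b(\chi_e)$, $e\in F$, is symmetric, and $\det H\ge(e^{-2\pi}/32)^d$;*

(iii) *if $\kappa\ge1$ and $f=\sum_a\alpha_af_a$ satisfies $\|\alpha\|\le\kappa$ and $\mathbf E|f|\le1$, then $\|b(f)\|\le3\log(2\lambda\kappa)$.*

*Proof:* For $f$ on the cube and $\theta\in\mathbf T$, let $\tilde f(\theta)$ be the mean of $f(z)$ when the $z_i$ are independent with means $\cos\theta_i$. Then $\tilde f$ is a trigonometric polynomial. The average over $\theta$ of these product distributions is uniform, so $\mathbf E|\tilde f|\le\mathbf E|f|$. Put $B_\theta(f):=(\mathcal T\tilde f)(\theta)$. By Lemma 1,

$$\Pr(\|B_\theta(f)\|>u)\le2/u\qquad\text{whenever }\mathbf E|f|\le1.\tag{4}$$

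Let $S_\theta$ be the diagonal matrix whose entry at $\{i,j\}\in F$ is $\sin\theta_i\sin\theta_j$. For $e=\{i,j\}$, we have $\tilde\chi_e=\cos\theta_i\cos\theta_j$ and $-\Delta\tilde\chi_e=2\tilde\chi_e$. Every other pair in $F$ contains an index on which $\tilde\chi_e$ does not depend. Hence $B_\theta(\chi_e)$ is column $e$ of $\frac12S_\theta$.

Let $t:=2\lambda$, and let $C_\theta$ be the $d\times D$ matrix with columns $B_\theta(f_a)$. Define

$$\Pi_\theta:=(I+t^{-2}C_\theta C_\theta^T)^{-1},\qquad b(f):=\mathbf E\big[S_\theta\Pi_\theta B_\theta(f)\big].$$

Since $B_\theta(1)=0$, (i) holds.

For (ii), we have $H=\frac12\mathbf E[S_\theta\Pi_\theta S_\theta]$, and the matrix inside the expectation is positive definite almost everywhere. As $\log\det$ is concave and $\mathbf E\log|\sin\theta_i|=-\log2$, Jensen's inequality gives

$$\log\det H\ge-5d\log2-\mathbf E\log\det\Pi_\theta^{-1}.$$

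By Hadamard's inequality,

$$\det\Pi_\theta^{-1}=\det(I+t^{-2}C_\theta^TC_\theta)\le\prod_{a=1}^D\big(1+t^{-2}\|B_\theta(f_a)\|^2\big).$$

By (4),

$$\mathbf E\log\big(1+t^{-2}\|B_\theta(f_a)\|^2\big)\le\int_0^\infty\frac2u\cdot\frac{2u}{t^2+u^2}\,du=\frac{2\pi}t .$$

Since $D\le td$, we obtain $\log\det H\ge-(5\log2+2\pi)d$.

For (iii), each singular value of $\Pi_\theta C_\theta$ has the form $\sigma/(1+\sigma^2/t^2)$, and so is at most $t$. As $B_\theta(f)=C_\theta\alpha$, we get $\|\Pi_\theta B_\theta(f)\|\le\kappa t$. Moreover, $S_\theta$ and $\Pi_\theta$ are contractions. Using (4) and $\kappa t\ge2$,

$$\|b(f)\|\le\mathbf E\min\{\|B_\theta(f)\|,\kappa t\}\le\int_0^{\kappa t}\min\{1,2/u\}\,du=2+2\log(\kappa t/2)\le3\log(\kappa t).\qquad∎$$

## 3. The Volume of $R$

We will find inside $R$ an affine image of an intersection of slabs. The volume estimate for such an intersection is that of Carl and Pajor (1988) and Gluskin (1989).

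**Lemma 3.** *Let $M\ge d$ and $\beta>0$. Let $K\subset\mathbf R^d$ be the intersection of at most $M$ slabs $\{X:|\langle b_l,X\rangle|\le1\}$, where $\|b_l\|\le\beta$. Then $\mathrm{vol}(K)^{1/d}\ge1/\big(2\beta\sqrt{\log(2M/d)}\big)$.*

*Proof:* Let $X$ be a centered Gaussian vector with covariance $\sigma^2I$, where $\sigma^{-2}=2\beta^2\log(2M/d)$. Each slab has probability at least

$$1-e^{-1/(2\sigma^2\beta^2)}=1-d/(2M)\ge e^{-d/M}.$$

By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $K$ has probability at least $e^{-d}$. The density of $X$ is at most $(2\pi\sigma^2)^{-d/2}$, whence $\mathrm{vol}(K)^{1/d}\ge\sqrt{2\pi}\,\sigma/e$. Finally, $\sqrt\pi/e>1/2$. ∎

Now fix a formulation (2) for $P(G)$. For each $z$ in the cube, choose a feasible $w(z)\in W$ with $\Phi(w(z))=\Psi(\chi(z))$. We combine these points with signed weights, in the spirit of the pseudo-expectations used by Chan et al. (2016).

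Given a map $b$ as in Proposition 2 and a vector $X\in\mathbf R^F$, define real weights $\nu_X(z)$ by

$$\sum_z\nu_X(z)f(z)=\mathbf Ef+\langle X,b(f)\rangle\qquad\text{for all } f.$$

By (i), the weights sum to $1$. Thus $w_X:=\sum_z\nu_X(z)w(z)$ lies in $W$, and every affine function $\varphi$ on $W$ satisfies

$$\varphi(w_X)=\mathbf E(\varphi\circ w)+\langle X,b(\varphi\circ w)\rangle.\tag{5}$$

Since $\mathbf E\chi_e=0$, we have $\Phi(w_X)=\Psi(HX)$. So if $w_X$ is feasible for every $X$ in a convex set $K$, then $R\supset\Psi(HK)$, and (ii) gives

$$\mathrm{vol}(R)^{1/d}\ge\frac{e^{-2\pi}}{128}\,\mathrm{vol}(K)^{1/d}.\tag{6}$$

It remains to choose the functions $f_a$ and the set $K$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $G$ be any graph, let $\lambda\ge1$, and let $R$ be given by a semidefinite formulation for $P(G)$ of order $k$ and size at most $\lambda d$. Then*

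$$\mathrm{vol}(R)^{1/d}\ge\frac{c}{\log(2\lambda)\sqrt{k+\log(2\lambda)}}.$$

*Proof:* Write $\mathbf EA_j(w(z))=U_jU_j^T$, where $U_j$ has full column rank. The matrices $A_j(w(z))$ are positive semidefinite, so their ranges lie in the range of their mean. Hence

$$A_j(w(z))=U_jM_j(z)U_j^T,\qquad M_j(z)\succeq0,\qquad\mathbf EM_j=I,$$

where $M_j$ has order at most $k_j$. (If the mean is zero, then $A_j(w_X)=0$ for all $X$, and we may ignore the constraint.)

Each entry of $M_j(z)$ is bounded in absolute value by the average of the two corresponding diagonal entries. So its absolute value has mean at most $1$. Altogether there are at most $\sum_jk_j^2\le2\lambda d$ entries. Take these as the $f_a$, and let $b$ be given by Proposition 2.

For a unit vector $\eta$, the function $f_{j,\eta}:=\eta^TM_j\eta$ is nonnegative with mean $1$. Its coefficients in terms of the $f_a$ are the entries of $\eta\eta^T$, whose squares sum to $1$. By (iii),

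$$\|b(f_{j,\eta})\|\le3\log(2\lambda).$$

Also, $A_j(w_X)=U_j(I+Y_j)U_j^T$, where the symmetric matrix $Y_j:=\sum_z\nu_X(z)M_j(z)-I$ satisfies $\eta^TY_j\eta=\langle X,b(f_{j,\eta})\rangle$.

For each $j$, choose a $\frac14$-net of the corresponding unit sphere with at most $9^k$ points. The operator norm of $Y_j$ is at most twice the maximum of $|\eta^TY_j\eta|$ over the net (see Vershynin (2018), Chapter 4). Let $K$ be the set of $X$ such that $|\langle X,b(f_{j,\eta})\rangle|\le\frac12$ for all $j$ and all net points $\eta$. For $X\in K$, every $I+Y_j$ is positive semidefinite, so $w_X$ is feasible.

Lemma 3, with $M=9^k\lambda d$ and $\beta=6\log(2\lambda)$, gives

$$\mathrm{vol}(K)^{1/d}\ge\frac1{12\log(2\lambda)\sqrt{k\log9+\log(2\lambda)}}.$$

Now apply (6). ∎

**Theorem 5.** *There is an absolute constant $c'>0$ with the following property. Let $G$ be any graph, let $\lambda\ge1$, and let $R$ be given by any formulation (2) for $P(G)$ of size at most $\lambda d$ in which every $p_j\le p$. Then*

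$$\mathrm{vol}(R)^{1/d}\ge\frac{c'}{\log(2\lambda p)\sqrt{p+\log(2\lambda)}}.$$

*Proof:* Let $\mathcal U_j$ be the span of the coordinate functions of $z\mapsto A_j(w(z))-\mathbf EA_j(w(z))$, with the norm $\mathbf E|f|$. Its dimension is at most $p_j$. By Auerbach's lemma, it has a basis of unit vectors in which every member of the unit ball has coefficients in $[-1,1]$. Take all these bases as the $f_a$. By (iii), $\|b(f)\|\le3\log(2\lambda\sqrt p)$ on each unit ball.

Choose a $\frac12$-net of each unit ball with at most $5^p$ points. Let $K$ be the set of $X$ such that $|\langle X,b(f)\rangle|\le\frac14$ for all net points $f$. For $X\in K$, we then have $|\langle X,b(f)\rangle|\le\frac12\mathbf E|f|$ for all $f\in\mathcal U_j$.

Let $\varphi$ be an affine function that is nonnegative on $K_j$, and put $q:=\varphi\circ A_j\circ w\ge0$. Then $q-\mathbf Eq\in\mathcal U_j$ and $\mathbf E|q-\mathbf Eq|\le2\mathbf Eq$. By (5) and (i),

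$$\varphi(A_j(w_X))=\mathbf Eq+\langle X,b(q-\mathbf Eq)\rangle\ge0\qquad\forall\,X\in K.$$

As $K_j$ is closed and convex, it follows that $A_j(w_X)\in K_j$. Apply Lemma 3, with $M=5^p\lambda d$ and $\beta=12\log(2\lambda p)$, and then (6). ∎

## 4. The Distance to $P_n$

We return to the complete graph, so $d=\binom{n+1}2\ge n^2/2$. The matching formulations come from the familiar device of imposing strong constraints on small sets of variables.

**Proposition 6.** *Let $\ell$ be an integer with $1\le\ell<n$. Then $P_n$ has a linear formulation of size at most $2\cdot4^\ell d$, and a semidefinite formulation of order $2\ell+1$ and size at most $12d$, each with $\omega(R)\le10n/\sqrt\ell$.*

*Proof:* Partition $N$ into $\lceil n/\ell\rceil\ge2$ groups of at most $\ell$ elements. Call the union of two groups a *block*. There are at most $n^2/\ell^2\le2d/\ell^2$ blocks, and every pair of indices lies in one of them.

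For the linear formulation, require the coordinates belonging to each block $S$ to be a convex combination of the $2^{|S|}$ vertices of $P_{|S|}$. This takes at most $4^\ell$ inequalities per block. For $\ell=1$, the result is $Q_n$.

For the semidefinite formulation, require $Y^S\succeq0$ for each block $S$. Here $Y^S$ is the symmetric matrix indexed by $S\cup\{0\}$ with

$$Y^S_{00}=1,\qquad Y^S_{0i}=Y^S_{ii}=x_i,\qquad Y^S_{ij}=y_{ij}.$$

Each block contributes at most $(2\ell+1)(\ell+1)\le6\ell^2$ to the size. Every vertex of $P_{|S|}$ satisfies this condition. So the second relaxation contains the first, and it suffices to bound $\omega$ for the second.

Let $\gamma$ be a standard Gaussian vector in $\mathbf R^d$. The terms of $\langle\gamma,(x,y)\rangle$ belonging to a block $S$ sum to $\frac12\mathrm{tr}(\Gamma Y^S)$, where $\Gamma$ is symmetric, with zero diagonal and independent standard Gaussian entries above it. The largest eigenvalue of $\Gamma$ is nonnegative and has mean at most $2\sqrt{2\ell+1}$. (This is the bound for the Gaussian orthogonal ensemble in Davidson and Szarek (2001); by Jensen's inequality, deleting the diagonal does not increase the mean.) Also, $Y^S\succeq0$ forces $0\le x_i\le1$, so $\mathrm{tr}\,Y^S\le2\ell+1$. The maximum of these terms over $R$ therefore has mean at most $(2\ell+1)^{3/2}$. By Jensen's inequality again, the same holds for any fixed subset of the terms.

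Assign each coordinate to one block containing it, and sum over the blocks. The mean of $\max_{u\in R}\langle\gamma,u\rangle$ is then at most $3^{3/2}n^2/\sqrt\ell$. This mean equals $\omega(R)$ times the mean of $\|\gamma\|$, and the latter is at least $\sqrt{2d/\pi}\ge n/\sqrt\pi$. Since $3^{3/2}\sqrt\pi<10$, we are done. ∎

Combining Theorem 4 with Proposition 6, we obtain the best order for $\rho$ and $\bar h$.

**Theorem 7.** *For every $\lambda\ge12$ there is an $\epsilon>0$ such that the following holds whenever $n\ge2$ and $1\le k\le\epsilon n$. Over all semidefinite formulations for $P_n$ of order $k$ and size at most $\lambda d$,*

$$\frac{\epsilon n}{\sqrt k}\;\le\;\inf\rho(R,P_n)\;\le\;\frac{20n}{\sqrt k}.$$

*The same bounds hold for $\inf\bar h(R,P_n)$. For $k\le2$, the upper bounds are met by $Q_n$.*

*Proof:* Urysohn's inequality states that $r(K)\le\omega(K)$ for convex $K$. Proposition 6 with $\ell=n-1$ gives $\omega(P_n)\le15\sqrt n$. Since $\mathrm{vol}(B^d)^{1/d}\le\sqrt{2\pi e/d}$, we have $r(R)\ge\frac n6\mathrm{vol}(R)^{1/d}$. Hence both $\rho(R,P_n)$ and $\bar h(R,P_n)$ lie between

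$$\tfrac n6\,\mathrm{vol}(R)^{1/d}-15\sqrt n\qquad\text{and}\qquad\omega(R).\tag{7}$$

By Theorem 4, the first expression is at least $an/\sqrt k-15\sqrt n$, where $a>0$ depends only on $\lambda$. This is at least $an/(2\sqrt k)$ when $k\le(a/30)^2n$. So we may take $\epsilon:=\min\{1,\,a/2,\,(a/30)^2\}$.

For the upper bound when $k\le2$, use $Q_n$, which has size less than $4d$ and $\omega(Q_n)\le10n$. When $3\le k\le n$, use the semidefinite formulation of Proposition 6 with $\ell=\lfloor(k-1)/2\rfloor\ge k/4$. ∎

**Corollary 8.** *Let $(s_n)$ be a sequence of positive numbers. There are linear formulations for $P_n$ of size at most $s_n$ (for all large $n$) with $\rho(R,P_n)=o(n)$ if and only if $s_n/d\to\infty$. The same is true if arbitrary convex constraints of bounded dimension are allowed, and also with $\bar h$ in place of $\rho$.*

*Proof:* If $s_n/d$ is bounded along a subsequence, then Theorem 5 and (7) show that $\rho$ and $\bar h$ are $\Omega(n)$ along it. If $s_n/d\to\infty$, use the linear formulation of Proposition 6 with $\ell=\min\{n-1,\lfloor\log_4(s_n/(2d))\rfloor\}$, which tends to infinity. ∎

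## 5. Further Directions

Theorem 7 is sharp in $n$ and $k$, but we have not determined the dependence on $\lambda$. For linear formulations, with $\lambda\ge8$ fixed and $n$ large, our results place the least value of $\rho/n$ between absolute constant multiples of $(\log\lambda)^{-3/2}$ and $(\log\lambda)^{-1/2}$. We expect the second to be the true order.

The proof of Lemma 1 uses second derivatives in an essential way. We do not know whether Theorem 4 has an analogue for the polytopes that linearize cubic objectives.

## References

[1] D. Avis, L. Devroye and A. Deza (2026), On the volumes of the elliptope, metric polytope, and cut polytope, arXiv:2604.16735.

[2] A. Ben-Tal and A. Nemirovski (2001), On polyhedral approximations of the second-order cone, *Mathematics of Operations Research* **26**, 193-205.

[3] B. Carl and A. Pajor (1988), Gelfand numbers of operators with values in a Hilbert space, *Inventiones Mathematicae* **94**, 479-504.

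[4] S.O. Chan, J.R. Lee, P. Raghavendra and D. Steurer (2016), Approximate constraint satisfaction requires large LP relaxations, *Journal of the ACM* **63**.

[5] F. Chen, S. Chewi, J. Lu and M.S. Zhang (2026), Sharp Gaussian divergence and Bernstein-Markov inequalities, arXiv:2609.32851.

[6] K.R. Davidson and S.J. Szarek (2001), Local operator theory, random matrices and Banach spaces, in: "Handbook of the Geometry of Banach Spaces", Vol. 1, North-Holland, 317-366.

[7] C. De Simone (1990), The cut polytope and the Boolean quadric polytope, *Discrete Mathematics* **79**, 71-75.

[8] H. Fawzi (2021), On polyhedral approximations of the positive semidefinite cone, *Mathematics of Operations Research* **46**; arXiv:1811.09649.

[9] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf (2015), Exponential lower bounds for polytopes in combinatorial optimization, *Journal of the ACM* **62**.

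[10] D. Gilbarg and N.S. Trudinger (1983), "Elliptic Partial Differential Equations of Second Order", 2nd ed., Springer.

[11] E.D. Gluskin (1989), Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, *Mathematics of the USSR-Sbornik* **64**, 85-96.

[12] C.-W. Ko, J. Lee and E. Steingrímsson (1992), The volume of the relaxed boolean quadric polytope, manuscript.

[13] P.K. Kothari and A.D. Lin (2026), Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300.

[14] J. Lee and W.D. Morris (1994), Geometric comparison of combinatorial polytopes, *Discrete Applied Mathematics* **55**, 163-182.

[15] J. Lee and D. Skipper (2020), Volume computation for sparse boolean quadric relaxations, *Discrete Applied Mathematics* **275**; arXiv:1703.02444.

[16] Y. Ouyang, D. Spector and C.B. Stockdale (2026), A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbf R^n$, arXiv:2608.18068.

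[17] M. Padberg (1989), The boolean quadric polytope: Some characteristics, facets and relatives, *Mathematical Programming* **45**, 139-172.

[18] Z. Šidák (1967), Rectangular confidence regions for the means of multivariate normal distributions, *Journal of the American Statistical Association* **62**, 626-633.

[19] D. Song and P.A. Parrilo (2023), On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones, *Mathematical Programming* **198**.

[20] R. Vershynin (2018), "High-Dimensional Probability", Cambridge University Press.
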